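# Paying a Crowd That Can Collude: An Asymptotically Optimal Bias-Free Mechanism for Randomized Response

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The WINTALL mechanism of Jiang, Wang, Zhou, He and Ying buys unverifiable reports by rewarding those that match a winning answer. Under randomized response its prize grows as the vote gets closer, so a group can raise its own prize by adding noise. This paper asks: *how much must a platform pay when up to $k$ of its $N$ individuals can choose their quality levels jointly and pool their earnings?* and *which mechanism pays that amount?* We consider identical individuals and nonnegative payments, and require incentives to hold under any belief that a coalition shares.

We answer both questions for randomized response and other channels that mix a fixed randomizer with noise. We assume that the winning margin is at least a known $\delta>0$, and that the target quality is either the highest level allowed or a convex kink of the cost. The solution of one differential equation lower bounds the payment per individual for every $N$ and $k\ge2$. For large $N$, an explicit mechanism deters all such coalitions exactly and meets the bound within $O(N^{-1/2})$, uniformly in $k$ and in the admissible data distribution. When the target is the highest level, this mechanism is WINTALL with its prize averaged over a random discount of the winning vote share.

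## 1. INTRODUCTION

Platforms that collect personal data or crowdsourced labels usually cannot observe the quality of what they buy. They therefore judge each report against the rest of the crowd. Jiang et al. [8] derived a lower bound on the resulting payment by imagining a genie who knows the data distribution $\theta$. Their mechanism, WINTALL, replaces the genie with an estimate computed from the reports, and it meets the bound when that estimate is exact.

One individual has little influence on the estimate, but a group, or one operator with many accounts, has much more. Two features of the model make this influence profitable.

- Noisier reports look like accurate reports about a closer contest. Under randomized response, the platform cannot tell the two apart with any amount of data.
- A closer contest needs a larger prize. With $M$ possible answers and a winning vote share $\hat p$, the WINTALL prize is proportional to $1/(M\hat p-1)$.

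So a group that adds noise both saves cost and raises the prize. We study *what it costs to prevent this*.

### 1.1 Main Results

Throughout, individuals are identical, payments are nonnegative, and a coalition has side payments and an arbitrary shared belief. The coalition size enters through
$$a=\frac{k-1}{N-1}.$$

- Theorem 1 extends the lower bound of [8] to coalitions, for differentiable costs and channels. Suppose the channel is invertible and lower quality is a post-processing of the target quality. Then the payment exceeds the genie-aided bound by a factor $1+\Omega(a)$ at every interior state.

- Theorems 2 and 3 determine the minimum payment per individual within $O(N^{-1/2})$ for *mixture channels*, which include randomized response. They assume a margin of at least $\delta$ and a target that is the highest level or a convex kink of the cost. A single mechanism is asymptotically optimal at all admissible $\theta$, hence for all priors on them. If the target is the highest level, it pays winners only. Its prize is then the WINTALL prize, truncated at margin $\delta$ and averaged over the discounted share $\hat p\,u^a$, with $u$ uniform on $[0,1]$.

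- For mixture channels with a smooth convex cost and an interior target, we add a vanishing cost of leaving the target. The limiting price is then discontinuous (Corollary 1). Coalitions of size $o(N)$ cost nothing extra, while coalitions of any fixed positive share cost as much as the whole crowd acting together.

- For randomized response with the target as the highest level, the mere possibility of a close contest can make every contest expensive. As $\delta\to0$, the price at a fixed margin $s$ changes from the genie's price to infinity at $a\log(1/\delta)=\log(1+s)$ (Corollary 2).

- Side payments cause the extra cost. Without them, under the assumptions of Theorem 3, the genie's price can be approached against groups of every size (Proposition 1).

### 1.2 Related work

The closest work is [8], whose model and bias-free requirement we adopt. Its genie argument goes back to Wang, Ying and Zhang [14], who approach the bound exponentially fast for a binary state with a known prior. Ghosh et al. [4] buy unverifiable private data through peer prediction. These papers consider deviations by one individual.

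Jurca and Faltings [9] compute minimum-payment collusion-resistant rewards by mathematical programming, for a known prior and without a choice of quality. Han et al. [6] find the largest group that the classical peer prediction mechanism resists under a common prior. Zhao, Chen and Zhou [15] study side contracts in peer prediction for blockchain verification. Here the incentives must hold at every state in a continuum, and the extra cost arises because a coalition can imitate a neighboring state. Our solution concept, bounded coalitions that maximize total payoff, is taken from auction theory [5, 1].

Collusive manipulation of a peer benchmark is a classical concern in yardstick competition [12, 13]; see [3] for a survey of multi-agent incentives. When $k=N$ the crowd is a single agent, and the logarithmic term in (6) is an information rent of the kind derived by Laffont and Tirole [11]. The idea behind Proposition 1, that unequal treatment hinders collusion, appears in Ishiguro [7]. To our knowledge, the exact dependence of the bias-free price on $k$, and a finite-crowd mechanism attaining it asymptotically, are new.

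## 2. MODEL

Given the state $\theta$, a distribution on a finite set, the private data $S_1,\dots,S_N$ are independent with law $\theta$. Before seeing $S_i$, individual $i$ chooses a quality level $\epsilon_i$ from a menu $\mathcal E\subseteq[0,\infty)$ at cost $g(\epsilon_i)$. Her report $X_i$ lies in a finite set $\mathcal X$ and is produced from $S_i$ by a stochastic matrix $Q_{\epsilon_i}$. The reports are thus independent, with laws $\theta Q_{\epsilon_i}$. As in [8], an individual controls her report only through its quality level.

### 2.1 Cost-Aware Platform

The platform has a target level $\epsilon^*$ and knows that $\theta$ belongs to a set $\mathcal K$. A mechanism is a map $R:\mathcal X^N\to[0,\infty)^N$, not necessarily symmetric. Everyone is risk neutral, so a randomized mechanism can be replaced by its conditional mean. The platform wants to minimize the payment per individual at the target profile $\boldsymbol\epsilon^*$,
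$$\bar R(\theta)=\frac1N\sum_i\mathbb E_{\theta,\boldsymbol\epsilon^*}[R_i].$$

### 2.2 Strategic Coalitions

A mechanism is **$k$-proof** on $\mathcal K$ if, for every $\theta\in\mathcal K$, every coalition $C$ with $|C|\le k$, and every profile $\boldsymbol\epsilon$ that equals the target outside $C$,
$$\sum_{i\in C}\big(\mathbb E_{\theta,\boldsymbol\epsilon}[R_i]-g(\epsilon_i)\big)\le\sum_{i\in C}\big(\mathbb E_{\theta,\boldsymbol\epsilon^*}[R_i]-g(\epsilon^*)\big).\tag{1}$$

By linearity, (1) also covers randomized deviations and every belief on $\mathcal K$ that the coalition shares. For $k=1$ it says that the target is a bias-free Nash equilibrium. Unless stated otherwise, $2\le k\le N$, so $0<a\le1$.

### 2.3 Mixture Channels

In a **mixture channel**, the individual feeds a fixed randomizer $Q$ her true data with probability $\lambda(\epsilon)$. Otherwise she feeds it a draw from a fixed law $\theta^\circ$. We assume that:

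- $\pi=\theta^\circ Q$ has full support;
- $\lambda$ is strictly increasing and bounded by some $\bar\lambda<1$;
- $0\in\mathcal E$, $\lambda(0)=g(0)=0$, and $\lambda^*=\lambda(\epsilon^*)>0$.

Examples are randomized response with a bounded privacy budget, and a worker who either solves a task or guesses.

We measure quality by $z=\lambda(\epsilon)/\lambda^*$ and write $c(z)$ for its cost. The target is $z=1$, and the menu becomes a set $\mathcal Z\subseteq[0,\bar z]$ with $\bar z=\bar\lambda/\lambda^*$. Increasing $\bar\lambda$ if necessary, we take $\bar z>1$. At level $z$, report $x$ has probability
$$\pi_x(1+zv_x),\qquad v_x=\lambda^*\Big(\frac{(\theta Q)_x}{\pi_x}-1\Big).$$

The **margin** of $\theta$ is $s(\theta)=\max_xv_x$. For a fixed $\delta>0$ we take
$$\mathcal K=\mathcal K_\delta=\{\theta:s(\theta)\ge\delta\},$$
which we assume is nonempty. The cost enters only through two slopes,
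$$b=\sup_{z\in\mathcal Z,\,z<1}\frac{c(1)-c(z)}{1-z},\qquad B=\inf_{z\in\mathcal Z,\,z>1}\frac{c(z)-c(1)}{z-1},$$
where $B=\infty$ if the target is the highest level. We assume
$$0<b<B\le\infty.\tag{2}$$

Put $V(s)=b(1+s)/s$. For a smooth convex cost on an interval, $b=c'(1)$ and $V$ is the genie-aided bound of [8].

**Remarks on the assumptions:**

- Some restriction on the margin is necessary, since at $\theta^\circ$ quality has no effect on the reports.
- For an increasing convex $c$ with finite slopes, (2) holds if the platform caps quality at the target. It also holds if the menu is finite and $c$ is strictly convex, or if leaving the target carries a small fixed cost.
- The condition $b<B$ cannot be dropped. If $b>0$, $B\le b$, and some state has margin above $\delta$, then no mechanism is even 1-proof (Appendix A). This does not conflict with [8], where individuals treat the platform's estimate as exact.

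## 3. A COLLUSION-PROOF INCENTIVE MECHANISM

We begin with a lower bound for general channels. Let $\mathcal E$ be an interval with $\epsilon^*>\inf\mathcal E$. Suppose that $g$ and $Q_\epsilon$ have left derivatives $g'>0$ and $Q'$ at $\epsilon^*$, and that $Q_*=Q_{\epsilon^*}$ has positive entries. The bound of [8] is $g'A(\theta)$, where
$$A(\theta)=\min_x\Big\{\frac{(\theta Q_*)_x}{(\theta Q')_x}:(\theta Q')_x>0\Big\}.$$

A **confounding path** is a $C^1$ curve $(\theta_t)_{0\le t\le\tau}$ in $\mathcal K$ with $\dot\theta_tQ_*=-\theta_tQ'$. To first order, moving along it changes the reports in the same way as a drop in everyone's quality.

**THEOREM 1.** *Under these differentiability and positivity assumptions, let $R$ be $k$-proof on $\mathcal K$.*

*(a) For every confounding path,*
$$\bar R(\theta_0)\ge g'\Big(e^{-\Lambda(\tau)}A(\theta_\tau)+\frac1a\int_0^\tau e^{-\Lambda(t)}dt\Big),\qquad\Lambda(t)=\frac{1-a}a\int_0^t\frac{du}{A(\theta_u)}.$$

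*(b) Suppose $Q_*$ is square and invertible, and for each $\epsilon<\epsilon^*$ we have $Q_\epsilon=Q_*\Gamma_\epsilon$ with $\Gamma_\epsilon$ stochastic. Let $\theta$ have full support and be interior to $\mathcal K$ in the simplex. Then there is $\tau>0$, independent of $N$, $k$ and $R$, such that*
$$\bar R(\theta)\ge g'A(\theta)\Big(1+a\big(1-e^{-\tau/A(\theta)}\big)\Big).\qquad\square$$

The proof is in Appendix A. Taking $\tau=0$ in (a) recovers the bound of [8].

For mixture channels we can also use the constraints against raising quality. Define $T$ and $G$ on $[\delta,\infty)$ by
$$aT'(s)+(1-a)G(s)=\frac bs,\qquad G(s)=\min\Big\{\frac Bs,\frac{T(s)}{1+s}\Big\},\qquad T(\delta)=V(\delta).\tag{3}$$
The equation is Lipschitz in $T$, so it has a unique solution. For $-1\le s<\delta$, put $G(s)=b/\delta$ and $T(s)=(1+s)b/\delta$. Finally, let
$$F(s)=T(s)-(1+s)G(s)\ge0.$$
These definitions also make sense when $B=b$.

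**THEOREM 2.** *Consider a mixture channel satisfying (2), and any $2\le k\le N$. Every mechanism that is $k$-proof on $\mathcal K_\delta$ satisfies*
$$\bar R(\theta)\ge T(s)\qquad\text{for all }\theta\in\mathcal K_\delta,\text{ where }s=s(\theta).$$
*Of this amount, at least $(1-\lambda^*)sF(s)/(1+s)$ is paid for losing reports, that is, reports $x$ with $v_x<s$.* □

The proof is in Appendix A.

Equation (3) has a simple reading. A member who improves her report wins more often, which gives the term in $G$. She also changes the total payout, and her coalition holds a fraction $a$ of the other accounts, which gives the term in $T'$. The weighted sum must cover her marginal cost. This suggests using $G$ as a prize and $F$ as a flat wage.

**The mechanism $k$-WINTALL**

1. The platform publishes the target and the payment rule.
2. It collects the reports. A missing report is replaced by a draw from $\pi$ and is not paid.
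3. With $n_x$ the number of reports equal to $x$, it computes $\hat v_x=n_x/(N\pi_x)-1$ and $\hat s=\max_x\hat v_x$. The winning answer $\hat x$ is the first maximizer in a fixed order.
4. It computes the basic payment
$$R_i^{b,B}=F(\hat s)+\frac{G(\hat s)}{\pi_{\hat x}}\mathbf 1\{X_i=\hat x\}.\tag{4}$$
5. It pays $(1-\kappa)R_i^{b,B}+\kappa R_i^{b',B'}$, where $\kappa=K_0/\sqrt N$ and $R^{b',B'}$ is (4) built from the slopes $b',B'$. Here $(b',B')=(2b,\infty)$ if $B=\infty$, and $b'=B'=(b+B)/2$ otherwise. □

Step 5 creates enough slack to absorb sampling error. The basic payments satisfy the identity
$$\frac1N\sum_iR_i^{b,B}=T(\hat s).\tag{5}$$

**THEOREM 3.** *Consider a mixture channel satisfying (2). There are constants $K_0,K_1,N_0$, depending only on the channel, the target, $\delta$, $b$ and $B$, with the following property. For all $N\ge N_0$ and $2\le k\le N$, the mechanism $k$-WINTALL is $k$-proof on $\mathcal K_\delta$, and (1) is strict whenever $\boldsymbol\epsilon\ne\boldsymbol\epsilon^*$. Moreover,*
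$$\bar R(\theta)\le T(s(\theta))+K_1/\sqrt N\qquad\text{for all }\theta\in\mathcal K_\delta.\qquad\square$$

The proof is in Appendix B. The theorem includes states at which several answers tie. Abstaining is never better for a coalition than choosing $z=0$, so participation is covered as well.

**When winners take all.** If $B=\infty$, then $F\equiv0$ and only winners are paid. Wherever $F(s)>0$, Theorem 2 shows that paying losers is unavoidable.

For $k=N$, equation (3) gives
$$T(s)=V(\delta)+b\log(s/\delta).\tag{6}$$
This price increases with the margin, whereas the genie's price decreases. With a smooth cost, much smaller coalitions already force it.

**COROLLARY 1.** *Consider a mixture channel with $\mathcal Z=[0,\bar z]$ and a convex cost that is differentiable at $1$, with $c'(1)>0$. Add a switching cost $\eta>0$ for each individual who leaves the target. Fix $\theta\in\mathcal K_\delta$ with margin $s$, and let $P_{N,\eta}$ be the infimum of $\bar R(\theta)$ over mechanisms that are $k_N$-proof on $\mathcal K_\delta$. If $k_N\ge2$ and $k_N/N\to\alpha$, then*
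$$\lim_{\eta\downarrow0}\lim_{N\to\infty}P_{N,\eta}=\begin{cases}c'(1)\,(1+1/s),&\alpha=0,\\ c'(1)\,\big(1+1/\delta+\log(s/\delta)\big),&0<\alpha\le1.\end{cases}\qquad\square$$

Without side payments, the extra cost vanishes in the limit.

**PROPOSITION 1.** *Consider a mixture channel satisfying (2). For large $N$ there is a mechanism with $\bar R(\theta)\le V(s(\theta))+O(N^{-1/3})$ on $\mathcal K_\delta$ and the following property. At every $\theta\in\mathcal K_\delta$, every departure from the target profile strictly lowers the payoff of someone who departs.* □

Both statements are proved in Appendix C.

## 4. APPLICATIONS

Consider private distribution estimation with $M$-ary randomized response [10], parameterized as in [8]. The true answer is reported with probability $(\epsilon+1)/(\epsilon+M)$, and each other answer with probability $1/(\epsilon+M)$. This is a mixture channel with $Q$ the identity, $\pi$ uniform and $\lambda(\epsilon)=\epsilon/(\epsilon+M)$. If $\hat p$ is the winning vote share, then $\hat s=M\hat p-1$.

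Let the menu be $[0,\epsilon^*]$, and let $g$ be increasing and convex with left derivative $0<g'<\infty$ at $\epsilon^*$. Then $c$ is convex, $B=\infty$, and
$$Mb=g'\epsilon^*(\epsilon^*+M).$$

WINTALL pays each winner $Mb/\hat s$. Suppose a share $\beta$ of a very large crowd uses level $z$. Each member of this group earns
$$\frac{b(1+zs)}{(1-\beta+\beta z)s}.$$
The derivative at $z=1$ is $b-\beta V(s)$, which is below the marginal cost $b$. So every group of positive share gains by adding noise.

To solve (3), put $w(s)=b/\max\{s,\delta\}$. Since $T=(1+s)G$, the equation becomes
$$G+a(1+s)G'=w.$$
The left side has the form of a Cournot marginal revenue for a firm with market share $a$. The integrating factor $(1+s)^{1/a}$ gives
$$G(s)=\frac{1}{a(1+s)^{1/a}}\int_{-1}^sw(t)(1+t)^{1/a-1}dt=\int_0^1w\big((1+s)u^a-1\big)\,du.\tag{7}$$

**$k$-WINTALL for Private Discrete Distribution Estimation**

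- The platform finds the most frequent answer and its share $\hat p$.
- Each individual who gave that answer receives
$$(1+\kappa)\,g'\epsilon^*(\epsilon^*+M)\int_0^1\frac{du}{\max\{\delta,\ M\hat p\,u^a-1\}}.$$
Everyone else receives nothing. □

The genie's price at a state does not depend on which other states are possible. The collusion-proof price does, and the dependence has a sharp threshold.

**COROLLARY 2.** *Let $B=\infty$ and fix $b,s,\gamma>0$. Let $\delta\to0$ with $a=\gamma/\log(1/\delta)$. Then $T(s)\to V(s)$ if $\gamma<\log(1+s)$, and $T(s)\to\infty$ if $\gamma>\log(1+s)$.*

*Proof.* Let $Y=(1+s)u^a-1$ with $u$ uniform on $[0,1]$. Then $G(s)=\mathbb E[w(Y)]$ by (7), and for $0\le t\le s$,
$$\Pr(Y\le t)=\delta^{\gamma^{-1}\log\frac{1+s}{1+t}}.$$
If $\gamma>\log(1+s)$, then $G(s)\ge(b/\delta)\Pr(Y\le0)\to\infty$. If $\gamma<\log(1+s)$, choose $t\in(0,s)$ for which the exponent exceeds $1$. The event $Y\le t$ contributes $o(1)$ to the expectation. Its complement contributes $b/s+o(1)$ by bounded convergence. □

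For example, let $M=2$ and $\delta=0.01$, and suppose the reports split 75 to 25, so that $s=1/2$. The genie pays $3b$ per individual. The collusion-proof price is about $7.9b$ for $a=0.1$ and $104.9b$ for $a=1$. If higher levels were available at a smooth cost, the limiting price in Corollary 1 would be $104.9b$ already for $a=0.1$. Forbidding individuals to exceed the target can therefore save most of the budget.

## 5. CONCLUSIONS

We determined the asymptotic minimum payment for bias-free elicitation through mixture channels when coalitions of bounded size can pool their earnings, under a margin bound and condition (2). The optimal mechanism is a winners-take-all prize, supplemented when necessary by a flat wage.

For general channels we proved only a lower bound. We did not treat unequal costs or coalitions whose members hold different beliefs. As in [8], the target is made an equilibrium, but not necessarily the only one.

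## APPENDIX

### A. Proofs of the Lower Bounds

Fix a mechanism, a full-support law $p$ on $\mathcal X$, and a vector $d$ whose entries sum to zero. Let $P$ be the expected payment per individual when all reports have law $p$. If only the law of $X_l$ changes, to $p+hd$, then $\mathbb E[R_i]$ is affine in $h$. Call its slope $m_{il}$, and put
$$I=\frac1N\sum_im_{ii},\qquad J=\frac1N\sum_{i,l}m_{il}.$$
By the chain rule, $J$ is the derivative of $P$ as the common law $p$ moves in direction $d$.

**LEMMA 1.** *We have $I\le P\max_xd_x/p_x$. If $\sum_{i\in C}m_{il}\ge\gamma$ whenever $l\in C$ and $|C|\le k$, then*
$$I\ge\gamma\qquad\text{and}\qquad aJ+(1-a)I\ge\gamma.$$

*Proof.* We have $m_{ii}=\mathbb E[R_i\,d_{X_i}/p_{X_i}]$ and $R_i\ge0$, which gives the first claim. This step is the genie argument of [14, 8]. Singleton coalitions give $I\ge\gamma$.

Now choose $l$ uniformly, and choose $C$ uniformly among the $k$-sets containing $l$. Each $i\ne l$ belongs to $C$ with probability $a$. Hence the mean of $\sum_{i\in C}m_{il}$ is $I+a(J-I)$. □

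**Proof of Theorem 1.** (a) Take $p=\theta_tQ_*$ and $d=\theta_tQ'$, and write $P(t)=\bar R(\theta_t)$. Along a confounding path, $J=-P'(t)$. Apply (1) to a small decrease in one member's quality. This gives the hypothesis of Lemma 1 with $\gamma=g'$. In particular $d\neq0$, so $A(\theta_t)$ is finite, and
$$P(t)\ge g'A(\theta_t),\qquad-aP'(t)+(1-a)\frac{P(t)}{A(\theta_t)}\ge g'.$$
The second inequality says that $(Pe^{-\Lambda})'\le-(g'/a)e^{-\Lambda}$. Integrate over $[0,\tau]$ and use the first inequality at $\tau$.

(b) The matrix
$$L=-Q_*^{-1}Q'=\lim_{h\downarrow0}\frac{\Gamma_{\epsilon^*-h}-\mathrm{Id}}h$$
has nonnegative off-diagonal entries and zero row sums. So $e^{tL}$ is stochastic for $t\ge0$. Put $p_t=\theta Q_*e^{tL}$ and $\theta_t=p_tQ_*^{-1}$. The entries of $\theta_t$ sum to one, so $\theta_t$ stays in $\mathcal K$ on some interval $[0,\tau]$. It is a confounding path because $\dot\theta_tQ_*=p_tL=-\theta_tQ'$.

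Write $A=A(\theta)$ and $d_t=\theta_tQ'$. Then $d_t=d_0e^{tL}$. Multiplying the entrywise inequality $d_0\le p_0/A$ by $e^{tL}$ gives $d_t\le p_t/A$, that is, $A(\theta_t)\ge A$. With $\mu=(1-a)/(aA)$, part (a) yields
$$\frac{\bar R(\theta)}{g'}\ge Ae^{-\mu\tau}+\frac1a\int_0^\tau e^{-\mu t}dt=A+\int_0^\tau e^{-\mu t}dt\ge A+\int_0^{a\tau}e^{-t/(aA)}dt.$$
The last integral equals $aA(1-e^{-\tau/A})$. □

**Proof of Theorem 2.** For $t\in[\delta,s]$, the state $\theta_t=\theta^\circ+(t/s)(\theta-\theta^\circ)$ has margin $t$ and so lies in $\mathcal K_\delta$. Take
$$p_x=\pi_x(1+tv_x/s),\qquad d_x=\pi_xtv_x/s,\qquad P(t)=\bar R(\theta_t).$$
Then $P$ is a polynomial, $J=tP'(t)$, and $\max_xd_x/p_x=t/(1+t)$.

At $\theta_t$, the expected payment to a coalition is affine in one member's level $z_l$, with slope $\sum_{i\in C}m_{il}$. By (1), this slope lies in $[b,B]$. Singleton coalitions and Lemma 1 give
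$$b\le I\le\min\Big\{B,\frac{tP(t)}{1+t}\Big\},\qquad atP'(t)+(1-a)I\ge b.$$
Therefore $P(\delta)\ge V(\delta)$ and
$$aP'(t)\ge\frac bt-(1-a)\min\Big\{\frac Bt,\frac{P(t)}{1+t}\Big\}.$$
The right side is Lipschitz in $P$. Comparison with (3), by Grönwall's inequality, gives $P(s)\ge T(s)$.

Now let $P_0$ be the part of $P(s)$ paid for losing reports. Since $v_x\ge-\lambda^*$,
$$B\ge I\ge\frac s{1+s}\big(P(s)-P_0\big)-\frac{\lambda^*}{1-\lambda^*}P_0\ge\frac{sT(s)}{1+s}-\frac{P_0}{1-\lambda^*}.$$
If $F(s)>0$, then $G(s)=B/s$, so $sT(s)/(1+s)-B=sF(s)/(1+s)$. This proves the second claim, which is trivial when $F(s)=0$. □

**Necessity of $b<B$.** In the proof above, $I$ is a polynomial in $t$ that vanishes at $t=0$. For a 1-proof mechanism it lies in $[b,B]$ throughout $[\delta,s]$. If $s>\delta$ and $B\le b$, it would have to be the constant polynomial $b>0$, a contradiction.

### B. Proof of Theorem 3

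In Lemmas 2–4 we allow $0<b\le B\le\infty$. Constants in $O(\cdot)$ never depend on $N$, $k$, $\theta$ or the quality profile. Recall that $w(s)=b/\max\{s,\delta\}$. The function $T$ is $C^1$ on $[-1,\infty)$, and on this whole interval
$$aT'+(1-a)G=w.\tag{8}$$

**LEMMA 2.** *We have $T'\le w\le G$, and $G$ is nonincreasing. On bounded intervals, $T$, $G$, $F$ and $aT'$ are bounded and Lipschitz, uniformly in $a\in(0,1]$.*

*Proof.* For $s\le\delta$ everything is explicit. For $s\ge\delta$, put
$$f=T-V,\qquad r=G-w=\min\Big\{\frac{B-b}s,\frac f{1+s}\Big\}.$$
Then
$$T'=\frac bs-\frac{1-a}a\,r,\qquad f'=\frac bs+\frac b{s^2}-\frac{1-a}a\,r.\tag{9}$$
We have $f(\delta)=0$, and $f'>0$ wherever $f\le0$. Hence $f\ge0$ and $r\ge0$, which gives $T'\le w\le G$. In particular $T'\le T/(1+s)$, so $T/(1+s)$ is nonincreasing. Thus $G$ is nonincreasing.

Let $K=b/\delta+b/\delta^2$. We claim that
$$\frac{1-a}a\,r\le K.\tag{10}$$
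This holds at $\delta$. On any interval where it fails, $f$ decreases by (9), so $r$ is nonincreasing there. The continuous left side of (10) therefore cannot rise above $K$.

By (9) and (10), $|T'|\le K$. The claims for $G$ and $F$ follow from their definitions, and the claim for $aT'$ follows from (8). □

Fix $\theta\in\mathcal K_\delta$ with margin $s$, and write $R=R^{b,B}$. The report laws are defined for every $\mathbf z\in[0,\bar z]^N$, whether or not its entries are in the menu. Put
$$y=\frac1N\sum_iz_i,\qquad\Pi(\mathbf z)=\mathbb E_{\mathbf z}[T(\hat s)].$$

**LEMMA 3.** *For every such $\mathbf z$ and every $i$,*
$$\Pi(\mathbf z)=T(ys)+O(N^{-1/2}),\tag{11}$$
$$\mathbb E_{\mathbf z}[R_i]\le T(ys)+(z_i-y)s\,G(ys)+O(N^{-1/2}),\tag{12}$$
$$aN\big(\Pi(\mathbf z)-\Pi(\mathbf 1)\big)=aN\big(T(ys)-T(s)\big)+O\big(N^{-1/2}\|\mathbf z-\mathbf 1\|_1\big).\tag{13}$$

*Proof.* Each $\hat v_x$ has mean $yv_x$ and variance $O(1/N)$. Since $T$ is Lipschitz, (11) follows.

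Fix $i$. Define $\tilde v,\tilde s,\tilde x$ as in Step 3, omitting her report from the counts but keeping the denominator $N$. These quantities are independent of $X_i$, and
$$\mathbb E\|\tilde v-yv\|_\infty=O(N^{-1/2}).\tag{14}$$

Let $\mathcal G$ be the event that all pairs of entries of $\tilde v$ differ by more than $1/(N\min_x\pi_x)$. On $\mathcal G$,
$$\hat x=\tilde x,\qquad\hat s=\tilde s+\frac{\mathbf 1\{X_i=\tilde x\}}{N\pi_{\tilde x}}.\tag{15}$$

To bound $\Pr(\mathcal G^c)$ we use the Berry–Esseen theorem [2, XVI.5]. For a sum of independent, uniformly bounded variables with total variance $\Sigma^2$, it bounds by $O(1/\Sigma)$ the uniform distance between the distribution function of the sum and that of the normal law with the same mean and variance.

For $x\ne x'$, the quantity $N(\tilde v_x-\tilde v_{x'})$ is such a sum, with $N-1$ terms. Each term takes each of the values $1/\pi_x$ and $-1/\pi_{x'}$ with probability at least $(1-\bar\lambda)\min_x\pi_x$. So $\Sigma^2=\Omega(N)$, and the sum falls in any interval of fixed length with probability $O(N^{-1/2})$. Hence $\Pr(\mathcal G^c)=O(N^{-1/2})$.

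Payments are uniformly bounded, and $F$ and $G$ are Lipschitz. By (15) and independence,
$$\mathbb E_{\mathbf z}[R_i]=\mathbb E\big[F(\tilde s)+(1+z_iv_{\tilde x})G(\tilde s)\big]+O(N^{-1/2}).$$
Using $v_{\tilde x}\le s$, $G\ge0$ and (14), this is at most $F(ys)+(1+z_is)G(ys)+O(N^{-1/2})$. That is (12).

For (13), the identity $\sum_x\pi_xv_x=0$ gives
$$\frac{\partial\Pi}{\partial z_i}=\sum_x\pi_xv_x\,\mathbb E\big[T(\hat s)-T(\tilde s)\mid X_i=x\big].$$
The difference inside the expectation is always $O(1/N)$. On $\mathcal G$ it vanishes unless $x=\tilde x$. Since $aT'$ is uniformly Lipschitz, (15) yields
$$aN\frac{\partial\Pi}{\partial z_i}=\mathbb E\big[v_{\tilde x}\,aT'(\tilde s)\big]+O(N^{-1/2}).$$

Because $\tilde x$ maximizes $\tilde v$, we have $0\le y(s-v_{\tilde x})\le2\|\tilde v-yv\|_\infty$. So when $y\ge1/2$, (14) gives
$$aN\frac{\partial\Pi}{\partial z_i}=s\,aT'(ys)+O(N^{-1/2})=aN\frac{\partial\,T(ys)}{\partial z_i}+O(N^{-1/2}).$$
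Integrating along the segment from $\mathbf 1$ to $\mathbf z$ proves (13) in this case. When $y<1/2$, we have $\|\mathbf z-\mathbf 1\|_1>N/2$, and (13) follows from (11). □

Let $U_C(\mathbf z)=\sum_{i\in C}\mathbb E_{\mathbf z}[R_i]$. Define $\phi_{b,B}(z)=b(z-1)$ for $z\le1$, and $\phi_{b,B}(z)=B(z-1)$ for $z>1$.

**LEMMA 4.** *There is a constant $K_2$ with the following property. Suppose $|C|\le k$ and $z_i=1$ outside $C$. If $B=\infty$, suppose also that all $z_i\le1$. Then*
$$U_C(\mathbf z)-U_C(\mathbf 1)\le\sum_{i\in C}\phi_{b,B}(z_i)+K_2N^{-1/2}\|\mathbf z-\mathbf 1\|_1.$$

*Proof.* Both sides are affine in each $z_i$ on $[0,1]$, and also on $[1,\bar z]$ when $B<\infty$. It therefore suffices to treat $z_i\in\{0,1,\bar z\}$. Let $D=\{i:z_i\ne1\}$ and $j=|D|$; we may assume $j\ge1$. Now $\|\mathbf z-\mathbf 1\|_1=\Theta(j)$, so an error of $O(jN^{-1/2})$ is acceptable.

Put $\rho=(|C|-j)/(N-j)$, with $\rho=0$ if $j=N$. Then
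$$0\le\rho\le a,\qquad\rho N+(1-\rho)j=|C|.$$
By symmetry, all individuals outside $D$ have the same expected payment. Together with (5), this gives
$$U_C(\mathbf z)-U_C(\mathbf 1)=\rho N\big(\Pi(\mathbf z)-\Pi(\mathbf 1)\big)+(1-\rho)\sum_{i\in D}\big(\mathbb E_{\mathbf z}[R_i]-\Pi(\mathbf 1)\big).$$

Write $\beta=|C|/N$, $\sigma=ys$ and $\Delta=\sum_i(z_i-1)=N(y-1)$. Then
$$(1-\rho)\sum_{i\in D}(z_i-y)=(1-\rho)(1-j/N)\Delta=(1-\beta)\Delta.$$
Apply (13), multiplied by $\rho/a\le1$, to the first term of the decomposition. Apply (11) and (12) to the second. We obtain
$$
\begin{aligned}
U_C(\mathbf z)-U_C(\mathbf 1)&\le N\Big[\beta\big(T(\sigma)-T(s)\big)+(1-\beta)(\sigma-s)G(\sigma)\Big]+O(jN^{-1/2})\\
&\le N\int_s^\sigma\big(\beta T'(t)+(1-\beta)G(t)\big)\,dt+O(jN^{-1/2}).
\end{aligned}
$$
The second step holds for either order of $s$ and $\sigma$, because $G$ is nonincreasing.

Since $T'\le G$, the integrand is nonincreasing in $\beta$. Also $0\le\beta\le k/N\le a+1/N$. By (8), the integrand lies between $w(t)-O(1/N)$ and $G(t)$. There are two cases.

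- If $\sigma\le s$, then $w(t)\ge b/s$ on $[\sigma,s]$. So $N$ times the integral is at most $b\Delta+O(j/N)$.
- If $\sigma>s$, then $B<\infty$ and $G(t)\le B/s$ on $[s,\sigma]$. So $N$ times the integral is at most $B\Delta$.

Finally, $\sum_{i\in C}\phi_{b,B}(z_i)$ is at least $b\Delta$, and at least $B\Delta$ when $B<\infty$. □

**Completion of the proof.** Let $K_2$ be valid in Lemma 4 for both $(b,B)$ and $(b',B')$, and put $\gamma=b'-b>0$. For every $z\in\mathcal Z$,
$$\phi_{b',B'}(z)=\phi_{b,B}(z)-\gamma|z-1|,\qquad\phi_{b,B}(z)\le c(z)-c(1).$$
Take $K_0=(K_2+1)/\gamma$, and take $N_0$ large enough that $\kappa\le1$. By Lemma 4, a deviation under $k$-WINTALL changes the coalition's expected payment by at most
$$\sum_{i\in C}\big(c(z_i)-c(1)\big)-N^{-1/2}\|\mathbf z-\mathbf 1\|_1.$$
This proves (1), strictly when $\mathbf z\ne\mathbf 1$. The payment bound follows from (5), from (11) at $\mathbf z=\mathbf 1$, and from the uniform boundedness of $R^{b',B'}$. □

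### C. Remaining Proofs

**Proof of Corollary 1.** Up to an additive constant, the switching cost lowers $c(1)$ by $\eta$ and leaves all other costs unchanged. The two slopes become
$$b_\eta=\sup_{z<1}\frac{c(1)-c(z)-\eta}{1-z},\qquad B_\eta=\inf_{z>1}\frac{c(z)-c(1)+\eta}{z-1}.$$
Convexity gives $b_\eta\le c'(1)-\eta$ and $B_\eta\ge c'(1)$. Fixing $z$, letting $\eta\to0$, and then letting $z\to1$ shows that both slopes tend to $c'(1)$. So (2) holds for small $\eta$. For each such $\eta$, Theorems 2 and 3 give $P_{N,\eta}=T(s)+O(N^{-1/2})$, with $T$ and $V$ built from these slopes.

If $\alpha=0$, then (10) gives $r(s)\to0$. Since $B_\eta-b_\eta>0$ is fixed, $T(s)-V(s)\to0$. The inner limit is $b_\eta(1+1/s)$.

If $\alpha>0$, the inner limit is the solution of (3) with $a=\alpha$, by continuous dependence on $a$. By (9), this solution satisfies
$$0\le\frac{b_\eta}t-T'(t)\le\frac{B_\eta-b_\eta}{\alpha t}\qquad(t\ge\delta).$$
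Integrate from $\delta$ to $s$, using $T(\delta)=b_\eta(1+1/\delta)$. In both cases, letting $\eta\to0$ completes the proof. □

**Proof of Proposition 1.** Publicly designate $n=\lceil N^{2/3}\rceil$ individuals as jurors. Pay them by $n$-WINTALL applied to their own reports. Compute $\hat x$ and $\hat s$ from the jurors' reports only, and pay every other individual
$$(1+\kappa')\,\frac{w(\hat s)}{\pi_{\hat x}}\mathbf 1\{X_i=\hat x\}.$$

If some jurors depart from the target, their total payoff strictly falls by Theorem 3, whatever the others do. So one of them is strictly worse off.

Suppose no juror departs. Then $\mathbb E|\hat s-s|$ and $\mathbb E[s-v_{\hat x}]$ are $O(n^{-1/2})$, as in Lemma 3. A non-juror's expected payment is affine in her own level and does not depend on the other non-jurors. Its slope is
$$(1+\kappa')\,\mathbb E[v_{\hat x}w(\hat s)]=(1+\kappa')\big(b+O(n^{-1/2})\big).$$
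Take $\kappa'$ to be a sufficiently large constant times $n^{-1/2}$. For large $N$ the slope lies strictly between $b$ and $B$, so any departure strictly hurts her.

At the target, each non-juror receives $V(s)+O(n^{-1/2})$ in expectation and each juror receives $O(1)$. The average is $V(s)+O(N^{-1/3})$. □
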